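\documentclass[conference]{IEEEtran}

\title{Seedless Extraction at the Entropy Rate from Ergodic Sources with Quantum Side Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\usepackage{amsmath,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\bit}{\{0,1\}}
\newcommand{\tr}{\mathop{\mathrm{tr}}\nolimits}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Ext}{\mathrm{Ext}}
\newcommand{\Hmin}{H_{\min}^{\epsilon}}

\begin{document}

\maketitle

\begin{abstract}
We study deterministic randomness extraction from an {\em unknown} stationary,
ergodic source over a finite alphabet. The adversary holds an infinite chain of
finite-dimensional quantum systems, jointly stationary and ergodic with the
source. We give a single polynomial-time algorithm that uses no seed, its only
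inputs being $n$ source symbols and the desired output length. We prove that for
every such source, and every output rate below the conditional von Neumann
entropy rate, the output approaches a perfectly secret uniform string in trace
distance. Rates above the conditional entropy rate are impossible. The
convergence holds for each source, but not uniformly over all sources. For
classical side information we also extract an infinite sequence whose entire
distribution is close to that of fair coin flips.
\end{abstract}

\section{Introduction}
Smooth R\'enyi entropy, due to Renner and Wolf \cite{RW04} and, in the quantum
case, to Renner and K\"onig \cite{RK05}, measures how much uniform randomness a
source contains. Schoenmakers, Tjoelker, Tuyls and Verbitskiy \cite{STTV07}
showed that for a stationary, ergodic source its rate is the Shannon or von
Neumann entropy rate, and left the conditional case open. Hence, uniform bits
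can be extracted from such a source at the entropy rate, provided that one has
an independent random seed, or else knows the distribution of the source
\cite{VV95}.

Extraction without a seed and without knowledge of the distribution goes back to
von Neumann \cite{vN51}. It is well understood for i.i.d.\ sources
\cite{Eli72,Per92} and for Markov sources \cite{Eli72,Blu86,SW15}, and there are
results for sources generated in small space \cite{KRVZ11} and for sources close
to a given model \cite{ZB12}. For general ergodic sources, the universal results
at the entropy rate that we know of use weaker notions of uniformity.
Visweswariah, Kulkarni and Verd\'u \cite{VKV98} analyze the Lempel--Ziv
algorithm as a random number generator, and Garivier \cite{Gar26} has recently
given an extractor whose output, for any stationary source, lacks only $o(n)$
bits of entropy. A guarantee of this kind still allows the first $\sqrt{n}$
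output bits to be constant. Moreover, there is reason to doubt that more is
possible: without stationarity, not even one almost fair bit can be extracted
from all sources whose bits are each nearly unpredictable \cite{SV86}.

In this paper we show that stationarity and ergodicity are enough. For each
finite alphabet we construct one deterministic polynomial-time extractor which,
for every stationary, ergodic source and every rate below its entropy rate, has
vanishing error in {\em statistical distance}. The same extractor works against
quantum side information, in trace distance and at every rate below the
conditional entropy rate (Theorem~\ref{thm:main}). Here the side information is
a chain of finite-dimensional systems, jointly stationary and ergodic with the
source. The adversary gets the whole chain, as well as all source symbols that
come after the ones we use. No mixing condition or bound on the memory is
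assumed. For classical side information the extractor can be kept running
forever, with small total error (Theorem~\ref{thm:stream}).

The idea is that a stationary source comes with a seed of its own. If markers
are placed in the sequence by a shift-invariant rule, then the position of time
zero between two markers is uniform, given everything else. However, this seed
takes only $N$ values for $N$ symbols, and relative to the markers the source is
no longer stationary. We show that enough of the asymptotic equipartition
property (AEP) survives to condense the source to almost full entropy, and that
$N$ seed values then suffice, even against a quantum adversary.

Several ingredients are borrowed. The markers give an explicit form of Rokhlin's
lemma, by the ruling set method of \cite{AGLP89}. Our condenser runs through all
members of a hash family, as in Justesen's codes \cite{Jus72}. An expander walk
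stopped at a random time was used as a classical extractor of linear degree by
Zuckerman \cite{Zuc07}; we give an entropy argument that covers quantum side
information. Finally, as in \cite{NZ96}, bits extracted from one block serve as
the seed for another, for which we use Trevisan's extractor \cite{DPVR12}.

Along the way we determine the conditional smooth min-entropy rate of our
sources (Theorem~\ref{thm:cond}). The i.i.d.\ case is in \cite{TCR09}, and for
side information confined to the observed sites the result can also be deduced
from \cite{BKSS04,BD06,DR09}. We need it for the whole chain.

\section{Preliminaries}\label{sec:prelim}
Logarithms are to base 2. The alphabet is $\XX=\bit^a$ for a fixed $a$; any
finite alphabet can be embedded in such a set. Each site $i\in\ZZ$ carries a
symbol $X_i\in\XX$ and a quantum system $E_i$ of finite dimension $d$. The case
$d=1$ is that of no side information. The shift is given by $(Tx)_i=x_{i+1}$.

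\begin{definition}[Source]
A state $\omega$ is a consistent family of density matrices
$\omega_I=\sum_{x\in\XX^I}|x\rangle\langle x|\otimes\omega_{I,x}$ on $X_IE_I$,
for finite intervals $I\subset\ZZ$. A stationary, ergodic source is a
shift-invariant state $\rho$ such that
$\frac1n\sum_{i=1}^n\rho(AB_i)\to\rho(A)\rho(B)$ for all local observables $A$
and $B$, where $B_i$ is $B$ translated by $i$.
\end{definition}
Clearly, the $X$-chain and the $E$-chain of such a source are stationary and
ergodic as well.

\begin{definition}[Entropy rates]
With $S$ denoting von Neumann entropy, we put
\[
s=\lim_{n\to\infty}\tfrac1nS(X_1^nE_1^n)_\rho,\qquad
s_E=\lim_{n\to\infty}\tfrac1nS(E_1^n)_\rho.
\]
The conditional entropy rate is $h=s-s_E\in[0,a]$.
\end{definition}

\begin{definition}[Distance from uniform]
For an $m$-bit string $K$ and a quantum system $F$ in a joint state $\sigma$,
\[
\Delta(K|F)=\tfrac12\|\sigma_{KF}-2^{-m}1\otimes\sigma_F\|_1.
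\]
\end{definition}
Note that $\Delta$ is convex in $\sigma$, does not increase when part of $F$ is
discarded, and is unchanged when a function of the classical part of $F$ is
added to $K$ bitwise.

\begin{definition}[Conditional smooth min-entropy, \cite{Tom16}]
$\Hmin(X|F)_\sigma$ is the largest $k$ such that
$\tilde\sigma\leq2^{-k}1\otimes\tau_F$ for some density matrix $\tau_F$ and some
subnormalized state $\tilde\sigma$ within purified distance $\epsilon$ of
$\sigma$.
\end{definition}
We use two of its properties \cite{Tom16}. First, the probability of any test
differs by at most $\epsilon$ between $\tilde\sigma$ and $\sigma$. Second, if
$K$ is an $m$-bit function of $X$ and $0<\epsilon<1$, then
\begin{equation}\label{eq:conv}
\Delta(K|F)\leq1-\sqrt{1-\epsilon^2}\ \Rightarrow\ \Hmin(X|F)\geq m.
\end{equation}

The side information we consider is
\[
F_n=\big((X_i)_{i>n},\,(E_i)_{i\in\ZZ}\big),\qquad n\in\ZZ.
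\]
Any quantity conditioned on infinitely many sites is defined by keeping only the
conditioning sites in $[-M,M]$ and letting $M\to\infty$. These limits are
monotone: entropies decrease and $\Delta$ increases.

For a state $\omega$ and an interval $I$ with right endpoint $n$, let
$\Phi_\omega(I)$ denote any one of
\[
S(X_I|F_n),\quad S(X_IE_I|X_{>n}E_{>n}),\quad S(E_I|E_{>n}),
\]
and let $\phi$ denote $h$, $s$, $s_E$, respectively. By the chain rule,
$\Phi_\omega$ is additive over adjacent intervals. Also,
$|\Phi_\omega(I)|\leq c_0|I|$ with $c_0=a+\log d$. For the source itself,
\begin{equation}\label{eq:phi}
\Phi_\rho(I)\geq\phi|I|.
\end{equation}
Indeed, for fixed $M$ the chain rule and strong subadditivity give
$S(X_1^n|E_1^n)\leq nS(X_0|X_1^ME_{-M}^M)+O(1)$. Letting $n\to\infty$ and then
$M\to\infty$ yields $h\leq S(X_0|F_0)$. The other two cases follow in the same
way.

We will need three known results.
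\begin{theorem}[Quantum AEP, \cite{BKSS04}; see also \cite{STTV07}]\label{thm:aep}
Let $\rho^{(n)}$ be the local densities of a stationary, ergodic chain of
finite-dimensional systems with entropy rate $s$, and let $\epsilon>0$. Let $P$
be the spectral projector of $\rho^{(n)}$ for the interval
$[2^{-n(s+\epsilon)},2^{-n(s-\epsilon)}]$. Then $\tr(\rho^{(n)}P)\to1$ and
$\tr P\leq2^{n(s+\epsilon)}$.
\end{theorem}
For any density matrix on $n$ sites of this chain, we call its spectral
projector for the same interval its {\em $\epsilon$-typical projector}.

\begin{theorem}[Margulis, Gabber--Galil; see \protect{\cite[Theorem~8.2]{HLW06}}]\label{thm:exp}
For even $m$, identify $\bit^m$ with $(\ZZ/2^{m/2}\ZZ)^2$. Let $\pi_z$,
$z\in\bit^3$, be the eight permutations sending $(v_1,v_2)$ to
$(v_1\pm(2v_2+e),v_2)$ or $(v_1,v_2\pm(2v_1+e))$, where $e\in\bit$. Then the
operator $(Wf)(v)=\frac18\sum_zf(\pi_zv)$ has norm at most $5\sqrt2/8$ on the
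functions of mean zero in $\ell^2$.
\end{theorem}

\begin{theorem}[\protect{\cite[Corollary~5.4 and Lemma~3.5]{DPVR12}}]\label{thm:trev}
There are a constant $c_1$ and polynomial-time computable functions
$\Ext_{n,m}:\XX^n\times\bit^{r(n)}\to\bit^m$, for $n\geq2$ and $m\leq an$, with
$r(n)=O(\log^3n)$, such that the following holds for $0\leq\epsilon<1$. If
$\Hmin(X|F)\geq m+c_1\log n$, and $Y$ is uniform and independent of $XF$, then
\[
\Delta(\Ext_{n,m}(X,Y)|F)\leq2\epsilon+1/n.
\]
\end{theorem}
By padding the seed, we take $r(n)$ to be even.

\section{Main Result}
Throughout this section $\rho$ is a stationary, ergodic source. None of the
functions we construct depends on $\rho$ or on $d$. We first treat the
condenser, the walk and the markers, and then combine them. For small parameter
values at which a construction is undefined, its output is taken to be zero.

\subsection{Condensing the Source}
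Since we will condition on the position of the markers, we have to work with
states that are not stationary. The following property is what remains.

\begin{definition}[Imitation]
A sequence of states $\omega$, indexed by integers $N\to\infty$, imitates $\rho$
if
\begin{enumerate}
\item $\frac1N\sum_{i=1}^N\omega_{[i,i+k)}\to\rho_{[0,k)}$ for every $k$, and
\item $\Phi_\omega([1,N])\geq N\phi-o(N)$ for all three choices of $\Phi$.
\end{enumerate}
\end{definition}
By (\ref{eq:phi}), the constant sequence $\rho$ imitates $\rho$.

We start by extending the AEP. Here $\EE_i$ denotes the average over
$i=1,\ldots,J$.

\begin{lemma}\label{lem:flat}
Consider a chain as in Theorem~\ref{thm:aep}. For each $N$, let
$\sigma_1,\ldots,\sigma_J$ be density matrices on $L$ sites, where $J$ and $L$
depend on $N$ and $L\to\infty$, and put $\bar\sigma=\EE_i\sigma_i$. Suppose that
for every $k$ the average of the marginals of $\bar\sigma$ on $k$ consecutive
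sites tends to $\rho^{(k)}$, and that $\EE_iS(\sigma_i)\geq Ls-o(L)$. Then
$\EE_iS(\sigma_i)=Ls+o(L)$, and for every $\epsilon>0$ the $\epsilon$-typical
projectors $P_i$ of the $\sigma_i$ satisfy $\EE_i\tr(\sigma_iP_i)\to1$.
\end{lemma}
\begin{IEEEproof}
Let $\kappa$ be the dimension of one site and let $0<\eta<1$. By
Theorem~\ref{thm:aep} there are $k\geq1/\eta$ and a projector $P$ with
$\tr(\rho^{(k)}P)\geq1-\eta^2$ and $\tr P\leq2^{k(s+\eta)}$. There are $k$
offsets at which the $L$ sites can be cut into consecutive blocks of length $k$,
with fewer than $2k$ sites left over. Measure $\{P,1-P\}$ on each block of
$\bar\sigma$. For large $N$ and at least one offset, the expected fraction of
outcomes $1-P$ is at most $2\eta^2$. Let $\Pi$ project onto the event that this
fraction is at most $\eta$. Then $\tr(\bar\sigma\Pi)\geq1-2\eta$ by Markov's
inequality, and for large $N$,
\begin{align*}
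\log\tr\Pi&\leq L/k+L(s+\eta)+(\eta L+2k)\log\kappa\\
&\leq L(s+c\eta),\qquad c=3+\log\kappa.
\end{align*}

Now pick $i$ uniformly, pick an eigenvector of $\sigma_i$ with probability equal
to its eigenvalue $\lambda$, and put $\Lambda=-\frac1L\log\lambda$. Let
$\sigma_i'$ be the part of $\sigma_i$ with eigenvalues below
$2^{-L(s+c\eta+\eta)}$. Then $\tr(\sigma_i'\Pi)\leq2^{-\eta L}$ and
$\sigma_i'\leq\sigma_i$, so
\[
\Pr[\Lambda>s+(c+1)\eta]=\EE_i\tr\sigma_i'\leq2^{-\eta L}+2\eta.
\]
As $\eta$ is arbitrary and $\Pr[\Lambda>\log\kappa+u]\leq2^{-Lu}$ for all
$u\geq0$, we get $\EE\max(\Lambda-s,0)\to0$. But
$\EE\Lambda=\EE_iS(\sigma_i)/L\geq s-o(1)$. Hence $\EE|\Lambda-s|\to0$, which
gives both claims.
\end{IEEEproof}

The condenser $C_{N,b}:\XX^N\to\bit^b$ is defined as follows. Let
$L=\lfloor(\log N)/(2a)\rfloor$, let $J$ be the largest multiple of $2^{aL}$ with
$JL\leq N$, and let $\ell=\lceil b/J\rceil$. Note that $JL=N-o(N)$. Identify
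$\XX^L$ with the field of $2^{aL}$ elements, and let $y_1,\ldots,y_J$ run
cyclically through this field. Let $g_i(x)$ consist of the first $\ell$ bits of
the product $y_ix$. So, for $x\neq x'$, we have $g_i(x)=g_i(x')$ for exactly a
fraction $2^{-\ell}$ of all $i$. The condenser applies $g_i$ to the $i$-th block
of $L$ symbols, for $i=1,\ldots,J$, and outputs the first $b$ of the resulting
$J\ell$ bits.

\begin{lemma}\label{lem:cond}
If $\omega$ imitates $\rho$ and $b/N\to R$ with $0<R<h$, then
\[
S\big(C_{N,b}(X_1^N)\big|F_N\big)_\omega\geq b-o(N).
\]
\end{lemma}
\begin{IEEEproof}
For large $N$ we have $\ell\leq Lh$. Let $\sigma_i$ be the marginal of $\omega$
on the symbols and quantum systems of the $i$-th block, and let
$\bar\sigma=\EE_i\sigma_i$. For $\xi=\sum_x|x\rangle\langle x|\otimes\xi_x$ we
write $g_i(\xi)=\sum_x|g_i(x)\rangle\langle g_i(x)|\otimes\xi_x$. We first show
that
\begin{equation}\label{eq:hashed}
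\EE_iS(g_i(\sigma_i))\geq\ell+Ls_E-o(L).
\end{equation}
The difficulty is that $\sigma_i$ varies with the hash function $g_i$. We
therefore compare all the $\sigma_i$ with one operator $\xi$.

Since conditioning reduces entropy, the second condition for imitation gives
$\EE_iS(\sigma_i)\geq Ls-o(L)$, and likewise for the $E$-marginals with $s_E$.
By concavity, these bounds also hold for $\bar\sigma$ and $\bar\sigma_E$.
Together with the first condition, this shows that Lemma~\ref{lem:flat} applies
to the family $(\sigma_i)$, to $\bar\sigma$ alone, and to $\bar\sigma_E$ alone.
Fix $\epsilon>0$ and let $P_i$, $P$ and $Q$ be the respective $\epsilon$-typical
projectors. The operator $\xi=QP\bar\sigma PQ$ is classical on the symbols, has
trace at most one, and satisfies
\[
\xi\leq2^{-L(s-\epsilon)},\quad \xi_E\leq2^{-L(s_E-\epsilon)},\quad
QPQ\leq2^{L(s+\epsilon)}\xi.
\]
By the collision property of the $g_i$, and using $\ell\leq Lh$,
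\[
\EE_i\tr g_i(\xi)^2\leq\tr\xi^2+2^{-\ell}\tr\xi_E^2
\leq2^{1-\ell-L(s_E-\epsilon)}.
\]

Let $\Pi_i=\sum_z|z\rangle\langle z|\otimes\Pi_{i,z}$ be the spectral projector
of $g_i(\sigma_i)$ for the eigenvalues above $2^{-\ell-L(s_E-6\epsilon)}$. Its
rank is at most $2^{\ell+L(s_E-6\epsilon)}$. Put
$\hat\Pi_i=\sum_x|x\rangle\langle x|\otimes\Pi_{i,g_i(x)}$. By Cauchy--Schwarz,
\[
\EE_i\tr(\hat\Pi_i\xi)=\EE_i\tr(\Pi_ig_i(\xi))\leq2^{(1-5\epsilon L)/2}.
\]
As $P_i\sigma_iP_i\leq2^{-L(s-\epsilon)}$, we get in Hilbert--Schmidt norm
\[
\EE_i\|\hat\Pi_iQPP_i\sqrt{\sigma_i}\|_2^2
\leq2^{2\epsilon L}\,\EE_i\tr(\hat\Pi_i\xi)\to0.
\]
Furthermore, $1-QPP_i=(1-Q)+Q(1-P)+QP(1-P_i)$, so Lemma~\ref{lem:flat} gives
$\EE_i\|(1-QPP_i)\sqrt{\sigma_i}\|_2^2\to0$. Consequently,
\[
\EE_i\tr(\Pi_ig_i(\sigma_i))=\EE_i\|\hat\Pi_i\sqrt{\sigma_i}\|_2^2\to0.
\]
Hence $\EE_iS(g_i(\sigma_i))\geq\ell+L(s_E-6\epsilon)-o(L)$, and
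(\ref{eq:hashed}) follows because $\epsilon$ is arbitrary.

Let $Z$ be the string of all $J\ell$ hash bits. The entropy of the $i$-th block
of symbols, given its hash value and its own quantum systems, is
$S(\sigma_i)-S(g_i(\sigma_i))$. By strong subadditivity, Lemma~\ref{lem:flat}
and (\ref{eq:hashed}),
\[
S(X_1^N|ZF_N)\leq J(Lh-\ell)+o(N).
\]
Subtracting this from $S(X_1^N|F_N)\geq Nh-o(N)$ gives
$S(Z|F_N)\geq J\ell-o(N)$. Dropping $J\ell-b$ bits lowers the entropy by at most
$J\ell-b$.
\end{IEEEproof}

\subsection{Walking on an Expander}
We now turn almost full entropy into closeness in trace distance, at the price
of a random stopping time. The bound does not involve the dimension of the side
information.

\begin{lemma}\label{lem:walk}
Let $m$ be even, let $V_0\in\bit^m$ and $Z_1,\ldots,Z_t\in\bit^3$ be classical,
and put $V_i=\pi_{Z_i}V_{i-1}$. If $S(V_0Z_1^t|F)\geq m+3t-\delta t$, then
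\[
\frac1t\sum_{i=1}^t\Delta(V_i|F)\leq9\sqrt\delta.
\]
\end{lemma}
\begin{IEEEproof}
By taking limits, we may assume that $F$ is finite-dimensional. Put
\[
e_i=3-S(Z_i|V_{i-1}F),\qquad e_i'=3-S(Z_i|V_iF).
\]
As $V_{i-1}$ is a function of $V_0Z_1^{i-1}$, the chain rule gives
$\sum_ie_i\leq3t-S(Z_1^t|V_0F)\leq\delta t$. The pairs $(V_{i-1},Z_i)$ and
$(V_i,Z_i)$ determine each other, so $e_i'-e_i=S(V_i|F)-S(V_{i-1}|F)$. Summing,
\[
\textstyle\sum_ie_i'\leq3t-S(Z_1^t|V_0F)+m-S(V_0|F)\leq\delta t.
\]

Fix $i$, and let $\alpha_v$ and $\beta_v$ be the non-normalized states of $F$ on
the events $V_{i-1}=v$ and $V_i=v$. Then $e_i$ and $e_i'$ are the relative
entropies of the state of $V_{i-1}Z_iF$ with respect to the states whose
$(v,z)$-blocks are $\alpha_v/8$ and $\beta_{\pi_zv}/8$, respectively. Relative
entropy dominates the Petz--R\'enyi divergence of order $1/2$ \cite{Tom16}, so
\[
D(\sigma\|\tau)\geq-2\ln\tr(\sqrt\sigma\sqrt\tau)\geq\|\sqrt\sigma-\sqrt\tau\|_2^2.
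\]
Regard $\sqrt\alpha$ and $\sqrt\beta$ as unit vectors in the Hilbert space of
matrix-valued functions of $v$. By the triangle inequality,
\begin{align*}
2-2\langle\sqrt\alpha,W\sqrt\beta\rangle
&=\frac18\sum_{v,z}\big\|\sqrt{\alpha_v}-\sqrt{\beta_{\pi_zv}}\big\|_2^2\\
&\leq2(e_i+e_i').
\end{align*}
Let $\mu$ be the projection of $\sqrt\beta$ onto the constant functions, and let
$w_i=\|\sqrt\beta-\mu\|_2$. Applying Theorem~\ref{thm:exp} to each matrix entry
gives $\|W\sqrt\beta\|_2^2\leq1-\frac7{32}w_i^2$. The left-hand side above is
thus at least $\frac7{32}w_i^2$, and so
$\frac1t\sum_iw_i^2\leq\frac{128}7\delta$.

Finally, $\|\beta-\mu^2\|_1\leq2w_i$ by Cauchy--Schwarz. Averaging over $v$ is a
contraction in trace norm that fixes $\mu^2$, so $\beta$ is within $4w_i$ of its
own average. That is, $\Delta(V_i|F)\leq2w_i$. The lemma follows since
$2\sqrt{128/7}<9$.
\end{IEEEproof}

A first consequence is the conditional AEP.
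\begin{theorem}\label{thm:cond}
For a stationary, ergodic source and $0<\epsilon<1$,
\[
\lim_{n\to\infty}\tfrac1n\Hmin(X_1^n|F_n)
=\lim_{n\to\infty}\tfrac1n\Hmin(X_1^n|E_1^n)=h.
\]
\end{theorem}
\begin{IEEEproof}
The first entropy is nonnegative and at most the second. For the lower bound we
may thus assume $h>0$. Let $0<R<R'<h$, $m=2\lfloor Rn/2\rfloor$ and
$t=\lfloor(R'-R)n/3\rfloor$, and put $V_0Z_1^t=C_{n,m+3t}(X_1^n)$. By
Lemmas~\ref{lem:cond} and~\ref{lem:walk}, $\min_i\Delta(V_i|F_n)\to0$. So
(\ref{eq:conv}) gives $\Hmin(X_1^n|F_n)\geq m$ for large $n$.

For the upper bound, let $\tilde\rho\leq2^{-k}1\otimes\tau$ attain
$k=\Hmin(X_1^n|E_1^n)$, and let $\eta>0$. Let $P$ be the $\eta$-typical
projector of $\rho_{[1,n]}$, and let $Q$ be the spectral projector of $\tau$ for
the eigenvalues at most $2^{-n(s_E-2\eta)}$. On $E_1^n$, the rank of $1-Q$ is at
most $2^{n(s_E-2\eta)}$, so the AEP for the $E$-chain gives $\rho(Q)\to1$. As
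also $\rho(P)\to1$, we have $\rho(QPQ)\to1$. Hence
\[
1-\epsilon-o(1)\leq\tr(\tilde\rho QPQ)\leq2^{-k-n(s_E-2\eta)+n(s+\eta)},
\]
and $k\leq n(h+3\eta)+O(1)$.
\end{IEEEproof}

\subsection{Finding a Seed}
The stopping time for Lemma~\ref{lem:walk} will be read off from the source
itself.

\begin{lemma}\label{lem:tower}
There are sets $B_N\subset\XX^\ZZ$, with membership decidable in time polynomial
in $N$ from the coordinates $|i|=O(N^6)$, such that the sets $T^{-u}B_N$,
$0\leq u<N$, are disjoint, and $N\Pr[X\in B_N]\to1$ for every stationary,
ergodic source with $h>0$.
\end{lemma}
\begin{IEEEproof}
Let $D=N^2$ and $w=N^4$. Give site $i$ the label $x_i\cdots x_{i+w-1}$, a string
of $aw$ bits. Initially all sites are active. In round $k=1,\ldots,aw$, an
active site whose $k$-th bit is 1 is deactivated if some active site within
distance $D$ has $k$-th bit 0. The sites that remain active are the markers.

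A site causing a deactivation survives that round. By induction, every site is
therefore within distance $awD$ of a marker. Two markers within distance $D$
have equal labels. The rule commutes with the shift, and whether $i$ is a marker
depends only on the symbols within distance $awD+w$ of $i$.

Let $p'<0\leq p$ be the two consecutive markers around the origin, and define
\[
B_N=\{x:\ p\equiv0\ (\mathrm{mod}\ N),\ p'\leq-N\}.
\]
If $T^ux\in B_N$ with $0\leq u<N$, then $p(x)=p(T^ux)+u\equiv u$. This proves
disjointness.

By stationarity, given the gap $g=p-p'$, the position $p$ is uniform on
$\{0,\ldots,g-1\}$. So $\Pr[B_N|g]=\lfloor g/N\rfloor/g$, and
\[
1\geq N\Pr[B_N]\geq1-\Pr[g\leq D]-N/D.
\]
If $g\leq D$, then $p$ and $p'$ have equal labels, so $x_0\cdots x_{w-1}$ has
period $g$. There are at most $D2^{aD}=2^{o(w)}$ words of length $w$ with a
period of at most $D$. The $X$-chain has entropy rate at least $h>0$, so their
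total probability tends to zero by the AEP.
\end{IEEEproof}

From now on, $\omega$ denotes $\rho$ conditioned on the classical event
$X\in B_N$, and $\eta=1-N\Pr[B_N]$.

\begin{lemma}\label{lem:palm}
Let $h>0$ and let $v=v(N)$ be any integers. The states $\omega$, translated so
that $(v-N,v]$ becomes $[1,N]$, imitate $\rho$.
\end{lemma}
\begin{IEEEproof}
Conditioned on $T^uX\in B_N$, the marginal of $\rho$ on $I$ is $\omega_{I-u}$.
Hence there is a state $\rho'$ such that, for all $I$,
\begin{equation}\label{eq:mix}
\rho_I=\frac{1-\eta}N\sum_{u=0}^{N-1}\omega_{I-u}+\eta\rho'_I.
\end{equation}
Since $\eta\to0$, taking $I=[v,v+k)$ gives the first condition.

The conditional entropy of a mixture of $N+1$ states exceeds the weighted
average of their conditional entropies by at most $\log(N+1)$. Take $I=(v,v+k]$
with $k=\lceil\sqrt N\rceil$. Then (\ref{eq:phi}) and (\ref{eq:mix}) give
\[
k\phi\leq\frac1N\sum_{u=0}^{N-1}\Phi_\omega(I-u)+2\eta c_0k+\log(N+1).
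\]
By additivity, the sum equals $\sum_{i\in I}\Phi_\omega((i-N,i])$, which is at
most $k\Phi_\omega((v-N,v])+2c_0k^2$. Multiplying by $N/k$, we obtain
$\Phi_\omega((v-N,v])\geq N\phi-o(N)$.
\end{IEEEproof}

The condenser must run at a rate below $h$, which we do not know. We therefore
add up walks run at rapidly decreasing rates. Let $N$ be a power of two and let
$m$ be even. For $2\leq j\leq\sqrt{\log N}$, put
\[
t_j=2^{-j^2}N,\qquad I_j=(-jN,-(j-1)N].
\]
Let $Z^j(x)=C_{N,3t_j}(x_{I_j})$, and let $V_i^j(x)\in\bit^m$ be the vertex
reached after $i$ steps of the walk that starts at $0$ and follows $Z^j(x)$. If
$T^ux\in B_N$ for some $0\leq u<N$, define
\begin{equation}\label{eq:G}
G_{N,m}(x)=\bigoplus_jV^j_{1+(u\bmod t_j)}(T^ux),
\end{equation}
and otherwise let $G_{N,m}(x)=0$. This function depends only on the coordinates
$|i|=O(N^6)$ and is computable in time polynomial in $N$ and $m$.

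\begin{lemma}\label{lem:seed}
If $h>0$ and $m=o(N)$, then $\Delta(G_{N,m}(X)|F_0)_\rho\to0$.
\end{lemma}
\begin{IEEEproof}
Fix $j\geq2$ with $3\cdot2^{-j^2}<h$. Let $F'$ consist of $F_{-(j-1)N}$ together
with all strings $Z^k$ for $k>j$. These strings have total length at most
$3\cdot4^{-j}t_j$. By Lemmas~\ref{lem:palm} and~\ref{lem:cond},
\[
S(Z^j|F')_\omega\geq3t_j-3\cdot4^{-j}t_j-o(N).
\]
Since $t_j/N$ is fixed and $m=o(N)$, Lemma~\ref{lem:walk} applies with $V_0=0$
and $\delta=3\cdot4^{-j}+o(1)$.

Now condition $\rho$ on $T^uX\in B_N$ and translate by $u$. The state becomes
$\omega$, whatever the value of $u$, and $F_0$ becomes $F_{-u}$, which is part
of $F'$. For fixed $u$, every term of (\ref{eq:G}) with index $k\neq j$ is a
function of the classical part of $F'$. For $k>j$ this holds by the choice of
$F'$, and for $k<j$ because $I_k$ lies to the right of $I_j$. By the properties
of $\Delta$, and since $t_j$ divides $N$,
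\begin{align*}
\Delta(G_{N,m}(X)|F_0)_\rho
&\leq\eta+\frac1{t_j}\sum_{i=1}^{t_j}\Delta(V_i^j|F')_\omega\\
&\leq16\cdot2^{-j}+o(1).
\end{align*}
The left-hand side does not depend on $j$, which can be taken arbitrarily large.
\end{IEEEproof}

\subsection{Quantum Case}
We are now ready to prove the main theorem.

\begin{theorem}\label{thm:main}
There are functions $f_{n,m}:\XX^n\to\bit^m$, for $m\leq an$, computed by one
deterministic polynomial-time algorithm, with the following property. For every
stationary, ergodic source, of any finite dimension $d$, and every sequence
$m_n$ with $\limsup m_n/n<h$,
\[
\lim_{n\to\infty}\Delta\big(f_{n,m_n}(X_1^n)\big|F_n\big)=0.
\]
Conversely, if $\liminf m_n/n>h$, then $\Delta(K_n|E_1^n)\to1$ for all $m_n$-bit
functions $K_n$ of $X_1^n$, even if these depend on the source.
\end{theorem}
\begin{IEEEproof}
Let $N$ be the least power of two with $N\geq\log^4n$. Let $q=O(N^6)$ be such
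that the functions $G_{N,\cdot}$ depend only on the coordinates in $[-q,q]$, and
put $n'=n-2q-1$, so that $n'=n-o(n)$. Define
\begin{align*}
Y&=G_{N,r(n')}(T^{q+1}X),\\
f_{n,m}(X_1^n)&=\Ext_{n',m}(X_{2q+2}^n,Y).
\end{align*}
Here $Y$ is a function of $X_1^{2q+1}$, and the whole computation takes
polynomial time.

The hypothesis implies $h>0$, and $r(n')=o(N)$. So Lemma~\ref{lem:seed} and
stationarity give $\Delta(Y|F_{q+1})\to0$. Since $F_{q+1}$ contains both
$X_{2q+2}^n$ and $F_n$, we may replace $Y$ by a uniform string independent of
these, at a cost of $o(1)$. By Theorem~\ref{thm:cond}, for fixed $0<\epsilon<1$
and large $n$,
\[
\Hmin(X_{2q+2}^n|F_n)=nh-o(n)\geq m_n+c_1\log n.
\]
Theorem~\ref{thm:trev}, applied to each finite part of $F_n$, now bounds the
distance by $2\epsilon+o(1)$. As $\epsilon$ is arbitrary, the first claim
follows.

If $\Delta(K_n|E_1^n)$ stayed bounded away from 1 along a subsequence, then
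(\ref{eq:conv}) would give $\Hmin(X_1^n|E_1^n)\geq m_n$ along it, for some fixed
$\epsilon<1$. This contradicts Theorem~\ref{thm:cond}.
\end{IEEEproof}

\subsection{Classical Case}
Suppose now that the $E_i$ are classical, or absent. Then the errors of
infinitely many extractions can be controlled together.

\begin{theorem}\label{thm:stream}
Let $0<R<a$ and $0<\gamma<1$ be rational. There is a deterministic algorithm
which, given $n$, reads $X_1,X_2,\ldots$ and writes an infinite binary sequence
$K^{(n)}$. For all large $u$, after reading $u$ symbols it has used time
polynomial in $u$ and written at least $(1-\gamma)Ru$ bits. For every
stationary, ergodic source with classical side information and $h>R$, the
statistical distance between $(K^{(n)},E_\ZZ)$ and $(U,E_\ZZ)$ tends to zero as
$n\to\infty$, where $U$ is an infinite sequence of fair coin flips independent
of $E_\ZZ$.
\end{theorem}
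\begin{IEEEproof}
Put $u_0=n$, $u_{k+1}=\lceil(1+\gamma)u_k\rceil$ and $l_k=u_{k+1}-u_k$. Let
$X^{(k)}$ be the block of symbols in $(u_k,u_{k+1}]$. As in the previous proof,
compute from $X_1^n$ a seed $Y_0$ of $r(l_0)$ bits with $\Delta(Y_0|F_n)\to0$.
Then define recursively
\[
(K_k,Y_{k+1})=\Ext(X^{(k)},Y_k),
\]
where $K_k$ has $\lfloor Rl_k\rfloor$ bits and $Y_{k+1}$ has $r(l_{k+1})$ bits,
and write $K_0K_1\cdots$. The claims on time and rate are immediate, since
$1/(1+\gamma)>1-\gamma$.

Fix $R<R'<h$. Let $A_k$ be the event that the observed block satisfies
$\Pr[X^{(k)}|F_{u_{k+1}}]\leq2^{-R'l_k}$, and let
$A_{\geq k}=\bigcap_{j\geq k}A_j$. Minus the logarithm of this probability is
the sum, over the block, of the stationary sequence $-\log\Pr[X_i|F_i]$, whose
mean is at least $h$ by (\ref{eq:phi}). Since $l_k\geq\gamma u_k$, Birkhoff's
theorem gives $\Pr[A_{\geq0}]\to1$ as $n\to\infty$.

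Let $\theta_k$ be the statistical distance from uniform of the conditional
distribution of $(K_0,\ldots,K_{k-1},Y_k)$ given $F_{u_k}$. Given $F_{u_{k+1}}$,
spread the mass of the blocks violating $A_k$ uniformly over $\XX^{l_k}$. The
resulting distribution has min-entropy at least $R'l_k-1$. So, for large $n$ and
all $k$, Theorem~\ref{thm:trev} gives
\[
\theta_{k+1}\leq\EE[\theta_k|F_{u_{k+1}}]+\Pr[A_k^c|F_{u_{k+1}}]+1/l_k.
\]
The event $A_{\geq k+1}$ is determined by $F_{u_{k+1}}$. Integrating over it,
\begin{align*}
\EE[\theta_{k+1};A_{\geq k+1}]\leq{}&\EE[\theta_k;A_{\geq k}]\\
&+2\Pr[A_{\geq k+1}\setminus A_{\geq k}]+1/l_k.
\end{align*}
The events $A_{\geq k+1}\setminus A_{\geq k}$ are disjoint and lie outside
$A_{\geq0}$. Hence
\[
\sup_k\EE\theta_k\leq\Delta(Y_0|F_n)+3\Pr[A_{\geq0}^c]+\frac{1+\gamma}{\gamma^2n},
\]
which tends to zero. The statistical distance for the infinite sequence is the
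supremum of the distances for its finite prefixes, so the theorem follows.
\end{IEEEproof}
We do not know whether Theorem~\ref{thm:stream} holds for quantum side
information.

\section{Notions of $\epsilon$-Closeness}
We have defined $\Hmin$ by means of the purified distance. In \cite{STTV07} the
set $\{\sigma:0\leq\sigma\leq\rho,\ \tr\sigma\geq1-\epsilon\}$ was proposed with
a view to the conditional case. With that set, Theorem~\ref{thm:cond} fails even
for i.i.d.\ sources. Let $X_i$ be a fair bit, and let $E_i$ be in state
$|0\rangle$ or $|+\rangle$ accordingly, so that $h\approx0.399$. There is a
product measurement $(M_x)$ that identifies each $x\in\bit^n$ with probability
$p^n$, where $p=\cos^2(\pi/8)$. Compressed to the support of $\rho_{[1,n]}$, the
operator $M=\sum_x|x\rangle\langle x|\otimes M_x$ is $p^n$ times the identity.
So, if $\sigma$ is in the above set and $\sigma\leq2^{-k}1\otimes\tau$, then
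\[
(1-\epsilon)p^n\leq\tr(\sigma M)\leq2^{-k},
\]
and the rate is at most $-\log p\approx0.228$.

We also note that the length $n$ needed to come $\epsilon$-close in
Theorem~\ref{thm:main} depends on the source, and must do so for any extractor.
Consider a source that switches between fair coin flips and zeros according to a
symmetric two-state Markov chain. It is ergodic, with $h\geq1/2$. Yet for any
given $n$ it emits $n$ zeros with probability at least $1/3$, if the switches
are rare enough.

Finally, the side information cannot be arbitrary. An adversary who is not bound
by stationarity could store the first output bit for a sparse sequence of
lengths $n$, without lowering the conditional entropy rate. Thus no
deterministic extractor is secure against all such adversaries.

\end{document}
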